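# Tuning Melds One Output at a Time: A Dwell-Time Gap and Hexagon Closure

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a controller switches among feedback-linearizing output sets (melds), each output of the deck carries its own gains. We ask which decks allow these gains to be chosen independently. We consider local regulation to an equilibrium with compatible constant references. Each output has one free, possibly time-varying, decay rate of at least $\alpha$, and its other poles are common to all outputs of the same relative degree. The infimal dwell time that works for all such tunings is either zero or at least $\ln\gamma/(2\alpha)$, where $\gamma$ is the golden ratio, and this constant is attained. It is zero exactly when the circuits of a reduced decoupling matrix, with duplicate rows removed, are pairwise disjoint. The same criterion holds for constant gains. For decks of relative degree one with locally constant ranks, we then ask for a safety margin at every nearby setpoint that is independent of both tuning and switching. It exists exactly when, in addition, every circuit satisfies an additive relation $\sum\varphi_i(h_i)=0$. For three outputs, this is the hexagon condition of web geometry.

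## I. Introduction

A system with $p$ inputs often has more than $p$ quantities worth regulating. Mizzoni, van Goor, Bazzana and Franchi [1] call the list of candidates a *deck*, and call a $p$-element selection that linearizes the whole state a *meld*. Their controller attaches one error equation to each output and enforces the equations of the active meld. An output that stays active is therefore unaffected by a switch. They bound the state under a sufficient dwell-time condition, and use the framework in [2] to deactivate actuators without disturbing the remaining tasks.

This architecture invites tuning the outputs separately. A gripper coordinate can be made fast and a joint angle slow, and every meld remains stable. The dwell time of [1], however, depends on the chosen gains and on Lipschitz constants that change with the units of the outputs. Being only sufficient, it does not tell whether waiting is necessary. We therefore ask:

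> *Which decks can be switched arbitrarily however their outputs are tuned, and how long must one wait for the others?*

We answer this locally, for compatible constant references, when one pole per output is free.

1. *Exact dwell time.* The dwell time needed for all tunings is given by the joint spectral radius of finitely many projections. Cross-ratios of a reduced decoupling matrix bound it from both sides (Theorem 1).
2. *Classification and gap.* This dwell time vanishes exactly for *cactus* decks, which include all decks with one spare output. Otherwise it is at least $\ln\gamma/(2\alpha)$, a sharp bound. For constant gains it is at least $\ln(4/3)/(3\alpha)$ (Theorem 2).
3. *Safety margins.* For relative degree one and locally constant ranks, a margin independent of the tuning exists at all nearby setpoints exactly for cactus decks with additive circuits (Theorem 3).

A second pole cannot be left entirely free: an exchangeable output with two free poles defeats every dwell time (Proposition 1).

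The closest earlier result is due to Shorten and Ó Cairbre [3]. They prove attractivity under switching for stable linear systems whose eigenvectors are chosen among $p+1$ fixed vectors in general position in $\mathbb R^p$. After transposition, this is the single-circuit case of the sufficiency in Theorem 2. They also show that the weaker condition of pairwise triangularizability is insufficient [4]. Theorem 2 shows that their configuration is the only nontrivial building block that tolerates all gains, and it quantifies the failure of all others. Designs such as [5] obtain stability under arbitrary switching by constructing the controllers jointly, whereas here the free gains are uncoordinated.

We also use the circuit ratios of Dadush, Huiberts, Natura and Végh [6]. The equivalence between closure of hexagons and additivity is classical in web geometry [7] and utility theory [8]. What is new in Section V is that safety under switching forces this closure.

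Section II fixes the setting, and Section III reduces the linearized problem to first order. Section IV treats dwell times and Section V safety margins. Section VI applies the results to the manipulator of [1].

## II. Preliminaries

### A. Decks and melds

Consider the $C^\infty$ system
$$\dot x=f(x)+G(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^p,$$
and a deck $\Delta=\{h_1,\dots,h_q\}$ of smooth scalar outputs. Output $i$ has relative degree $r_i$ at the operating point $x^\circ$, and decoupling row $a_i=L_GL_f^{r_i-1}h_i(x^\circ)$.

A *meld* is a set $\sigma$ of $p$ indices such that $\sum_{i\in\sigma}r_i=n$ and the rows $a_i$, $i\in\sigma$, are independent. The functions $L_f^lh_i$, with $i\in\sigma$ and $l<r_i$, are then local coordinates [9].

**Assumption 1.** There is $u^\circ$ with $f(x^\circ)+G(x^\circ)u^\circ=0$. The references are the constants $h_i(x^\circ)$. Every output belongs to some meld.

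This assumption is in force throughout. We write $e_i=h_i-h_i(x^\circ)$.

### B. Independent tunings

Fix $\alpha>0$. For each $r$, fix a monic Hurwitz polynomial $\pi_r$ of degree $r-1$, with $\pi_1=1$, and set $s_i=\pi_{r_i}(L_f)e_i$. While $\sigma$ is active, apply the unique input for which
$$\dot s_i=-k_i(t)\,s_i,\qquad i\in\sigma. \tag{1}$$
A *tuning* is a family of bounded, piecewise continuous gains $k_i(t)\ge\alpha$. For constant gains, (1) is the law of [1] with characteristic polynomials $(\lambda+k_i)\pi_{r_i}(\lambda)$.

A switching signal is a piecewise constant choice of meld, with finitely many switches in bounded time. It has dwell time $\tau$ if consecutive switches are at least $\tau$ apart.

**Definition 1 (Dwell time of a deck).** Let $\tau^*$ be the infimum of the $\tau$ such that, for each tuning, $x^\circ$ is locally exponentially stable, uniformly over the signals with dwell time $\tau$. Define $\tau_c\le\tau^*$ in the same way using only constant tunings.

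### C. Joint spectral radius

For a finite set of square matrices, let $\rho=\lim_m\max\|P_m\cdots P_1\|^{1/m}$, where the maximum is over products of its members. We use two standard facts.

- For each $\rho'>\rho$, there is a norm in which every member has operator norm at most $\rho'$ [10].
- The number $\rho$ is the supremum of $\operatorname{spr}(P_m\cdots P_1)^{1/m}$ over all products, where $\operatorname{spr}$ is the spectral radius [11].

## III. The Reduced Deck

Fix a meld $\sigma_0$. Expand $a_i$ in the basis $(a_j)_{j\in\sigma_0}$, and set to zero the coefficients with $r_j\ne r_i$. Call the resulting coefficient row $\bar a_i$. These rows form the *reduced decoupling matrix* $\bar A$, and $\bar A_\sigma$ denotes its submatrix with rows in $\sigma$. If all relative degrees agree, $\bar A$ is the decoupling matrix of the deck up to a change of inputs.

**Lemma 1.** *The melds are exactly the index sets of bases among the rows of $\bar A$. In fixed coordinates, the linearization of the closed loop at $x^\circ$ is block triangular for all melds and tunings. Apart from constant Hurwitz blocks, its diagonal blocks together form the reduced system*
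$$\dot z=-\bar A_\sigma^{-1}\operatorname{diag}(k_i(t))_{i\in\sigma}\,\bar A_\sigma z,\qquad z\in\mathbb R^p. \tag{2}$$

*Proof.* Let $F$ be the Jacobian of $f+Gu^\circ$ at $x^\circ$, and put $B=G(x^\circ)$ and $c_i=dh_i(x^\circ)$. For $l<r_i$ we have $L_f^lh_i=L_{f+Gu^\circ}^lh_i$, whose differential at $x^\circ$ is $c_iF^l$. Thus $c_iF^lB=0$ for $l<r_i-1$, and $c_iF^{r_i-1}B=a_i$.

For any meld $\sigma$, expand $c_i=\sum\beta_{jl}c_jF^l$ over $j\in\sigma$ and $l<r_j$. Let $d$ be the least value of $r_j-l$ with $\beta_{jl}\neq0$. Then $c_iF^lB=0$ for $l<d-1$, while $c_iF^{d-1}B\ne0$ by independence of the $a_j$. Hence $d=r_i$, and
$$c_i=\sum_{j\in\sigma,\ r_j\ge r_i}\ \sum_{l=0}^{r_j-r_i}\beta_{jl}\,c_jF^l. \tag{3}$$

Let $W_r=\operatorname{span}\{a_i:r_i\ge r\}$. Multiplying (3) by $F^{r_i-1}B$ shows that the members of any meld with degree at least $r$ give a basis of $W_r$. So $\bar a_i$ represents $a_i$ in $W_{r_i}/W_{r_i+1}$, and a meld gives a basis of each quotient. Conversely, a union of bases of the quotients has independent decoupling rows and the same relative degrees as $\sigma_0$. It is therefore a meld.

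Next put $\hat s_i=c_i\pi_{r_i}(F)$ and
$$Z_r=\operatorname{span}\{c_iF^l:r_i\ge r,\ l<r_i\},\qquad Y_r=Z_{r+1}+\operatorname{span}\{\hat s_i:r_i=r\}.$$
By (3), these spaces do not change if $i$ is restricted to any one meld. The closed-loop matrix acts on covectors by
$$c_iF^l\mapsto c_iF^{l+1}\quad(l<r_i-1),\qquad \hat s_j\mapsto-k_j\hat s_j\quad(j\in\sigma).$$
It therefore preserves every $Z_r$ and $Y_r$.

On $Z_r/Y_r$, in the basis given by $\sigma_0$, it acts by companion matrices of $\pi_r$. Multiplication by $B$ identifies $Y_r/Z_{r+1}$ with $W_r/W_{r+1}$ and sends $\hat s_j$ to $\bar a_j$. The action on these quotients is $\bar a_j\mapsto-k_j\bar a_j$ for $j\in\sigma$, which is (2). ∎

For a fixed tuning, the off-diagonal blocks are bounded and the nonlinear remainder is uniformly quadratic. The usual cascade and linearization theorems give two consequences, used below without further mention.

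- Uniform exponential stability of (2) implies uniform local exponential stability of $x^\circ$.
- If the tuning and signal have a common period and (2) has a multiplier outside the unit circle, then $x^\circ$ is unstable.

The next result explains why (1) frees only one pole.

**Proposition 1.** *Suppose that an output of relative degree $r\ge2$ is absent from some meld. For every $\tau>0$, one can assign constant characteristic polynomials to the outputs, with all roots in $\operatorname{Re}\lambda\le-\alpha$, so that alternating two melds on intervals of length $\tau$ makes $x^\circ$ unstable.*

*Proof.* Call the output $i$ and take a meld $\sigma\ni i$. By basis exchange, replacing $i$ by some $j\notin\sigma$ gives another meld, and then $r_j=r$. The covectors $c_mF^l$, $l<r_m$, of the shared outputs $m$ span a subspace invariant under both linearized closed loops. Modulo this subspace, (3) gives $c_jF^l=\beta c_iF^l$ for $l<r$, with $\beta\ne0$. On the quotient, the two loops thus impose two scalar equations of order $r$ on the same variable $e$.

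Assign $(\lambda+\alpha)^{r-2}((\lambda+\alpha)^2+\omega^2)$ to $i$, and powers of $\lambda+\alpha$ to the other outputs. Then $v=e^{\alpha t}(d/dt+\alpha)^{r-2}e$ alternately satisfies $\ddot v=-\omega^2v$ and $\ddot v=0$. If $\omega\tau\equiv\pi/2\pmod{2\pi}$, the period map of $(v,\dot v)$ has trace $-\omega\tau$. Its spectral radius exceeds $e^{2\alpha\tau}$ for large $\omega$. ∎

## IV. The Dwell Time of a Deck

### A. An exact formula

Write $y=\bar Az$. For a meld $\sigma$ and a subset $S\subseteq\sigma$, define
$$P_{\sigma,S}=\bar A_\sigma^{-1}\operatorname{diag}(\mathbf 1_S)\bar A_\sigma .$$
This projection *keeps* the entries of $y$ in $S$ and *zeroes* those in $\sigma\setminus S$. Let $\rho\ge1$ be the joint spectral radius of all these projections.

For $i\in\sigma$, let $\beta^\sigma_{ji}$ be the coefficient of $\bar a_i$ when $\bar a_j$ is expanded in the basis $\sigma$. Set
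$$\kappa_{ij}=\max_{\sigma\ni i}|\beta^\sigma_{ji}|,\qquad \Lambda=\max_{i,j}\kappa_{ij}\kappa_{ji}\ge1 .$$
By Cramer's rule, $\Lambda$ is the modulus of a cross-ratio of minors of $\bar A$. Neither $\rho$ nor $\Lambda$ depends on the units of the outputs.

**Theorem 1 (Exact dwell time).** *We have*
$$\tau^*=\frac{\ln\rho}{\alpha},\qquad \frac{\ln\Lambda}{2\alpha}\le\tau_c\le\tau^*\le\frac{\ln(p\Lambda)}{\alpha}.$$

*Proof.* Over a time $t$ spent in $\sigma$, the transition matrix of (2) is $e^{-\alpha t}\bar A_\sigma^{-1}D\bar A_\sigma$, where $D$ is diagonal with entries in $(0,1]$. It therefore belongs to
$$e^{-\alpha t}\operatorname{conv}\{P_{\sigma,S}:S\subseteq\sigma\}. \tag{4}$$
An interval of length $t$ meets at most $t/\tau+2$ switching intervals. For any $\rho'>\rho$, its transition matrix thus has norm at most $e^{-\alpha t}(\rho')^{t/\tau+2}$ in a suitable norm. This proves $\alpha\tau^*\le\ln\rho$.

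If $0<\alpha\tau<\ln\rho$, some product of $m$ projections has spectral radius greater than $e^{\alpha\tau m}$. Run its melds periodically, each for time $\tau$. Give gain $\alpha$ to the kept outputs and gain $K$ to the others. As $K\to\infty$, the period map tends to $e^{-\alpha\tau m}$ times the product. Hence $x^\circ$ is unstable for large $K$, and the formula follows.

Suppose $\Lambda>1$, and write $\Lambda=|\beta^\sigma_{ji}\beta^{\sigma'}_{ij}|$. Then $i\ne j$, $j\notin\sigma$ and $i\notin\sigma'$. Choose the constant gains $k_i=k_j=\alpha$, set all others to $K$, and alternate $\sigma$ and $\sigma'$. The period map tends to $e^{-2\alpha\tau}P_{\sigma',\{j\}}P_{\sigma,\{i\}}$. This matrix has left eigenvector $\bar a_i$, with an eigenvalue of modulus $e^{-2\alpha\tau}\Lambda$. The lower bound on $\tau_c$ follows.

For the upper bound, note that the columns of the matrices $\bar A\bar A_\sigma^{-1}$ are, up to scale, the vectors of minimal support in the range of $\bar A$. So the $\kappa_{ij}$ are the circuit ratios of that subspace. By [6, Sec. 2], they are positive exactly within connected components of the associated matroid, and $\kappa_{ij}\le\kappa_{io}\kappa_{oj}$ for distinct $i,j,o$ in one component.

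Choose an index $o$ in each component and put $w_j=\kappa_{jo}$. For distinct $i,j,o$ in a component,
$$\kappa_{ij}w_j\le\kappa_{io}\kappa_{oj}\kappa_{jo}\le\Lambda w_i .$$
The inequality $\kappa_{ij}w_j\le\Lambda w_i$ is immediate in the remaining cases. Each projection therefore has operator norm at most $p\Lambda$ for the norm $\max_jw_j|y_j|$. ∎

### B. Cactus decks and the gap

Call two outputs *duplicates* if their reduced rows are proportional, and choose one representative from each class of duplicates. A *circuit* is a minimal set of representatives whose rows are dependent. It has at least three members.

**Definition 2 (Cactus).** A deck is a *cactus* if its circuits are pairwise disjoint.

The name comes from graphs in which no edge lies on two cycles. Every deck with $q\le p+1$ is a cactus. Let $\gamma=(1+\sqrt5)/2$.

**Theorem 2 (Classification and gap).**

1. *If $\Delta$ is a cactus, then for each tuning $x^\circ$ is locally exponentially stable, uniformly over all switching signals.*
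2. *If $\Delta$ is not a cactus, then*
$$\tau^*\ge\frac{\ln\gamma}{2\alpha},\qquad \tau_c\ge\frac{\ln(4/3)}{3\alpha}.$$
*Moreover, some constant tuning and periodic signal make $x^\circ$ unstable.*
3. *A linear deck with $p=3$ and $q=5$ has $\tau^*=\ln\gamma/(2\alpha)$.*

*Proof of 1.* Rescale the rows so that duplicates coincide and each circuit $C$ reads $\sum_{i\in C}y_i=0$. Up to duplicates, a meld omits one member of each circuit and contains all other representatives. When a projection zeroes some entries of a circuit, the omitted entry changes by their sum. Thus no projection increases the norm $\sum|y_i|$, taken over representatives. By (4), this norm decays at least as fast as $e^{-\alpha t}$ under every signal. ∎

*Proof of 2.* Choose distinct intersecting circuits $C,C'$ whose union $T$ is as small as possible.

The linear relations among the rows in $T$ form a space of dimension two. If the dimension were larger, then after deleting an element of $C'\setminus C$ there would remain a circuit $C''\ne C$. It could not lie inside $C'$, so it would meet $C$, contradicting minimality.

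Hence there are nonzero vectors $b_i\in\mathbb R^2$ such that the possible values of $(y_i)_{i\in T}$ are exactly the solutions of
$$\sum_{i\in T}b_iy_i=0 .$$
Choose outputs $J$ that complete a basis of the rows in $T$ to a meld. Then $J\cup(T\setminus\{i,j\})$ is a meld whenever $[ij]:=\det(b_i,b_j)\ne0$. Group the $b_i$ by the line they span. The circuits in $T$ are the complements of the groups. Since $C$ meets $C'$, there are at least three groups.

*Four or more groups.* Choose indices $1,2,3,4$ from different groups. The three terms of the identity
$$[12][34]-[13][24]+[14][23]=0$$
are nonzero, so the largest in modulus is at least twice the smallest. After relabeling, $|[13][24]|\ge2|[14][23]|$. The melds omitting $\{2,3\}$ and $\{1,4\}$ give
$$\kappa_{12}\ge|[13]/[23]|,\qquad \kappa_{21}\ge|[24]/[14]| .$$
Thus $\Lambda\ge2$. Theorem 1 and its proof give all the claims, since $\frac12\ln2>\frac12\ln\gamma>\frac13\ln\frac43$.

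*Three groups.* Rescale the rows so that $b_i$ is constant on each group and the three values sum to zero. The relations then say that the three group sums of $y$ are equal. At most one group is a singleton, because circuits have at least three members.

Choose indices $1,2$ in one group, $3,4$ in another, and $5$ in the third. The rest of $J\cup T$ will always be active and zeroed, and we omit it from the notation. What remains is
$$y_1+y_2=y_3+y_4=y_5. \tag{5}$$

Apply $P_{\{1,2,4\},\{1,4\}}$ and then $P_{\{1,3,5\},\{1,3\}}$:
$$(a,-a,b,-b,0)\mapsto(a,0,a+b,-b,a)\mapsto(a,-a,a+b,-a-b,0).$$
Repeat with the pairs $(1,2)$ and $(3,4)$ exchanged. The four projections send $(a,b)$ to $(2a+b,a+b)$. This map has eigenvalue $\gamma^2$, so $\rho\ge\sqrt\gamma$.

For constant gains, take $k_2=k_3=\alpha$ and $k_4=\alpha+\tau^{-1}\ln(3/2)$, and set all other gains to $K$. Run the melds $\{2,3,5\}$, $\{1,2,4\}$ and $\{1,3,4\}$, each for time $\tau$. Let $K\to\infty$ and remove a factor $e^{-\alpha\tau}$ from each step. Starting from $y_2=a$ and $y_3=b$, the successive states are
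$$(-a,a,b,-b,0),\qquad (0,\,a,\,a+\tfrac23b,\,-\tfrac23b,\,a),$$
$$(0,\,a+\tfrac29b,\,a+\tfrac23b,\,-\tfrac49b,\,a+\tfrac29b).$$
The map $(a,b)\mapsto(a+\frac29b,\ a+\frac23b)$ has eigenvalue $4/3$. So $x^\circ$ is unstable for large $K$ whenever $3\alpha\tau<\ln(4/3)$. ∎

*Proof of 3.* Take $\dot x=u$ in $\mathbb R^3$, with outputs $x_1,\ x_3-x_1,\ x_2,\ x_3-x_2,\ x_3$. Their values are the solutions of (5). The melds are all triples except the two *triangles* $\{1,2,5\}$ and $\{3,4,5\}$. We must show $\rho\le\sqrt\gamma$. We use the symmetries $1\leftrightarrow2$, $3\leftrightarrow4$ and $(1,2)\leftrightarrow(3,4)$.

Put $N(a,b)=\gamma\max(|a|,|b|)+\min(|a|,|b|)$. This function is increasing in $|a|$ and $|b|$, and $N(a+b,a)=\gamma N(a,b)$ for $a\ge b\ge0$. For a solution $y$ of (5) with $y_i=0$, define $\nu_i(y)$ as follows.

- If $i=5$, set $\nu_5(y)=N(y_1,y_3)$.
- If $i\le4$, the entries on the triangle not containing $i$ have moduli $a+b,a,b$ for some $a\ge b\ge0$. Set $\nu_i(y)=\sqrt\gamma\,N(a,b)$.

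Let $\nu(y)$ be the minimum of $\nu_i(y)$ over the zero entries of $y$. Then
$$\gamma\|y\|_\infty\le\nu(y)\le\gamma^3\|y\|_\infty. \tag{6}$$
For $i\le4$, the lower bound follows from $\|y\|_\infty=a+b$, $N(a,b)\ge\gamma^2(a+b)/2$ and $\gamma^3>4$. The other bounds are immediate.

Let $y$ have a zero entry, and let $y'\ne y$ be its image under one of the projections. Then $y'$ also has a zero entry. We claim that
$$\nu(y')\le\sqrt\gamma\,\nu(y). \tag{7}$$

Suppose first that $y'$ has at least two zero entries. By (5), its nonzero entries, if any, have a common modulus $c$. One of them lies in the meld and was kept, so $c\le\|y\|_\infty$. Some zero has index at most $4$, whence $\nu(y')\le\gamma^{3/2}c$. Now (6) gives (7).

Otherwise the projection zeroes one nonzero entry $y_j$ and keeps two nonzero entries. In particular, the meld avoids an index $i$ for which $\nu(y)=\nu_i(y)$. By symmetry, $i=5$ or $i=1$. Up to symmetry, the possibilities are as follows.

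| $i$ | Meld | $j$ | $y'$ | Conclusion |
|---|---|---|---|---|
| 5 | 124 | 1 | $(0,y_2,y_2-y_4,y_4,y_2)$ | $\nu_1(y')\le\sqrt\gamma N(y_2,y_4)=\sqrt\gamma\,\nu_5(y)$ |
| 5 | 124 | 4 | $y'_4=y'_5=0$ | already treated |
| 1 | 234, 235 | 2 | $(y_5,0,y_3,y_4,y_5)$ | $\nu_2(y')=\nu_1(y)$ |
| 1 | 234 | 3 | $(-y_3,y_5,0,y_4,y_4)$ | $\nu_3(y')=\nu_1(y)$ |
| 1 | 235 | 3 | $y'_1=y'_3=0$ | already treated |
| 1 | 235 | 5 | $(-y_5,y_5,y_3,-y_3,0)$ | $\nu_5(y')\le N(a+b,a)=\sqrt\gamma\,\nu_1(y)$ |

This proves (7). Every projection other than the identity produces a zero entry. By (6) and (7), products of $m$ projections have norm $O(\gamma^{m/2})$. ∎

**Remark 1 (Two frames).** Let a velocity-controlled point in the plane regulate its coordinates in two Cartesian frames that differ by an angle $\vartheta\in(0,\pi/4]$. The rows are unit vectors at angles $0,\vartheta,\pi/2,\pi/2+\vartheta$. Every projection has Euclidean norm at most $1/\sin\vartheta$. The first and last rows give $\Lambda\ge1/\sin^2\vartheta$. Hence
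$$\tau_c=\tau^*=\frac1\alpha\ln\frac1{\sin\vartheta}.$$
In particular, every value in $[\ln2/(2\alpha),\infty)$ is the dwell time of some deck.

## V. Safety Margins Independent of the Tuning

For a cactus deck, each tuning has a basin of attraction, but Theorem 2 does not give one basin for all tunings. This is a nonlinear matter, which we settle for relative degree one.

**Assumption 2.** All $r_i$ equal $1$, and every subfamily of $dh_1,\dots,dh_q$ has constant rank near $x^\circ$.

The rank condition holds on an open dense set of operating points. Under Assumption 2, melds and circuits are the same at all nearby points. Duplicates are strictly monotone functions of one another, and each output of a circuit is a function of the others in that circuit.

Since $G$ is invertible, every nearby $x^*$ can serve as a setpoint. We now write $e_i=h_i-h_i(x^*)$, so that (1) reads $\dot e_i=-k_ie_i$. A *static tuning* consists of smooth bounded functions $k_i(e_i)\ge\alpha$. Along any solution, it is a tuning in the earlier sense.

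**Definition 3 (Tuning-safe setpoint).** A setpoint $x^*$ is *tuning-safe* if every neighborhood $\mathcal K$ of $x^*$ contains a neighborhood of $x^*$ from which no solution leaves $\mathcal K$, whatever the tuning and the switching signal.

### A. Safety forces closure

Fix a circuit $C=\{0,\dots,m\}$, where $m\ge2$. Choose $J$ so that $J\cup(C\setminus\{i\})$ is a meld for each $i\in C$. These melds preserve the $m$-dimensional manifold on which the errors in $J$ vanish. We work on this manifold, where any $m$ of $e_0,\dots,e_m$ are coordinates. Multiply the errors by nonzero constants so that $\sum_{i\in C}de_i(x^*)=0$.

Let $\Gamma_{ij}$ be the curve on which all errors in $C$ except $e_i$ and $e_j$ vanish. Let $T_{ij}(\xi)$ be the value of $e_j$ at the point of $\Gamma_{ij}$ where $e_i=\xi$. Then $T_{ji}=T_{ij}^{-1}$ and $T_{ij}'(0)=-1$.

Let the sequence $(i_l)$ run cyclically through three or four distinct members of $C$. Put $L=6$ in the first case and $L=4$ in the second, and define
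$$H=T_{i_{L-1}i_L}\circ\cdots\circ T_{i_0i_1}.$$
For $m=2$, this is the return map of the classical hexagon figure [7].

**Lemma 2.** *If $x^*$ is tuning-safe for static tunings, then $H(\xi)-\xi$ has zero Taylor series at $0$.*

*Proof.* Suppose not. Reversing the cycle replaces $H$ by its inverse, so we may assume $H(\xi)>\xi$ on $(0,\delta]$. Take $\delta$ small enough that the construction below stays within the meld charts.

Choose an arbitrarily small $\xi_0>0$, and define $\xi_l$ for $l\ge-1$ by $\xi_{l+1}=T_{i_li_{l+1}}(\xi_l)$. Stop at the first multiple $l^*$ of $L$ with $\xi_{l^*}>\delta$. The signs of the $\xi_l$ alternate, and monotonicity gives $|\xi_{l+L}|>|\xi_l|$. Consequently,
$$l'<l,\quad i_{l'}=i_l,\quad \xi_{l'}\xi_l>0\quad\Longrightarrow\quad|\xi_{l'}|<|\xi_l|. \tag{8}$$

Start at the point of $\Gamma_{i_{-1}i_0}$ with $e_{i_0}=\xi_0$. In step $l=0,\dots,l^*-1$, activate the meld omitting $i_{l+1}$. If $e_{i_l}$ stayed at $\xi_l$ and the other active errors went to zero, the step would end with $e_{i_{l+1}}=\xi_{l+1}$. We approximate this motion with one static tuning.

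Fix a small $\eta>0$ and begin with $k_i\equiv1$. At step $l$, first choose a duration long enough to bring every active error other than $e_{i_l}$ below $\eta$ in modulus. Then lower $k_{i_l}$ within distance $\eta$ of the current value of $e_{i_l}$, keeping it smooth and positive, so that this error moves by less than $\eta$ during the step. There are finitely many steps and the charts are continuous. Hence the value of $e_{i_l}$ after $l$ steps tends to $\xi_l$ as $\eta\to0$.

We must check that lowering $k_{i_l}$ does not alter earlier steps. This gain matters only while its output is active, and then the error moves toward zero. At the start of any earlier such step, the error was either below $\eta$ in modulus or close to some $\xi_{l'}$ with $l'<l$ and $i_{l'}=i_l$. By (8), for small $\eta$, it has never visited the modified interval while active.

Finally, multiply all gains by a common constant to make them at least $\alpha$, and divide the durations by that constant. The resulting solution starts arbitrarily close to $x^*$ and reaches $e_{i_0}>\delta$. This contradicts safety. ∎

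### B. Closure forces additivity

The next step is a version of the classical integrability criterion for webs [7]. We include a proof because Lemma 2 gives closure only at the level of Taylor series.

**Lemma 3.** *If every setpoint near $x^\circ$ is tuning-safe for static tunings, then each circuit $C$ satisfies an identity*
$$\sum_{i\in C}\varphi_i(h_i(x))=0 \tag{9}$$
*near $x^\circ$, with smooth $\varphi_i$ and $\varphi_i'\ne0$.*

*Proof. Step 1: an approximate identity at each setpoint.* Fix $x^*$ and let $R=\sum_{i\in C}e_i$, so that $R=O(|x-x^*|^2)$. Let $v_{ij}$ be the tangent vector to $\Gamma_{ij}$ at $x^*$ with $de_i(v_{ij})=1$. If $R=R_d+O(|x-x^*|^{d+1})$, with $R_d$ homogeneous of degree $d$, then
$$T_{ij}(\xi)=-\xi+R_d(v_{ij})\xi^d+O(\xi^{d+1}). \tag{10}$$
Reparametrizing the individual errors conjugates $H$, and so preserves the conclusion of Lemma 2.

Put $\omega_{ij}=R_2(v_{ij})=\omega_{ji}$. For distinct $i,j,k,l$, Lemma 2 and (10) give
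$$\omega_{ij}+\omega_{kl}=\omega_{jk}+\omega_{li}.$$
Thus $\omega_i=\frac12(\omega_{ij}+\omega_{ik}-\omega_{jk})$ is independent of the choice of $j,k$, and $\omega_{ij}=\omega_i+\omega_j$. For $m=2$ this is automatic.

Replace each $e_i$ by $e_i-\omega_ie_i^2$. The new $R_2$ vanishes on the basis vectors $v_{i0}$ and on their differences $v_{ij}$. By polarization, $R_2=0$.

If $m=2$, we go one order further. By (10), the hexagon map is
$$H(\xi)=\xi-2\beta(R_3)\xi^3+O(\xi^4),\qquad \beta(Q):=Q(v_{01})+Q(v_{12})+Q(v_{20}).$$
Hence $\beta(R_3)=0$. The space of binary cubics has dimension four. The functional $\beta$ vanishes on the three independent cubes $(de_i)^3$, but not on $(de_0)^2de_1$. So $R_3$ is a combination of these cubes, and a cubic reparametrization of the errors removes it.

We have obtained functions $\psi_i$, depending on $x^*$ and with $\psi_i'\neq0$, such that
$$\sum_{i\in C}\psi_i(h_i)=O(|x-x^*|^d),\qquad d=\begin{cases}3,&m\ge3,\\4,&m=2.\end{cases} \tag{11}$$

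*Step 2: integration.* The expression of $h_0$ in terms of $h_1,\dots,h_m$ does not depend on $x^*$. We may therefore work in one open subset of $\mathbb R^m$, at every point of which an identity (11) holds.

Write $\sum\lambda_i\,dh_i=0$, with smooth nonvanishing $\lambda_i$ and $\lambda_0=1$. Differentiating (11) gives
$$\psi_i'(h_i)-\lambda_i\psi_0'(h_0)=O(|x-x^*|^{d-1}).$$
Taking logarithmic differentials, we obtain
$$\Big(d\ln|\lambda_i|+\frac{\psi_0''}{\psi_0'}(h_0)\,dh_0\Big)\wedge dh_i=O(|x-x^*|^{d-2}). \tag{12}$$
Evaluate at $x^*$, which is arbitrary. At every point there is then a number $\mu$ such that $\theta=\mu\,dh_0$ satisfies
$$(d\ln|\lambda_i|+\theta)\wedge dh_i=0,\qquad i=0,\dots,m. \tag{13}$$
Since $dh_0\wedge dh_1\ne0$, the function $\mu$ is unique and smooth.

The form $\theta$ is closed. If $m\ge3$, differentiating (13) gives $d\theta\wedge dh_i=0$ for three independent covectors, which forces $d\theta=0$. If $m=2$, comparing (12) and (13) gives $\mu=(\psi_0''/\psi_0')(h_0)+O(|x-x^*|^2)$. Hence $d\theta=d\mu\wedge dh_0$ vanishes at every $x^*$.

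Locally, write $\theta=dg$. By (13), $e^g\lambda_i$ is a function of $h_i$ alone, say $\varphi_i'(h_i)$. Then $\sum\varphi_i(h_i)$ is constant, and the constant can be absorbed into $\varphi_0$. ∎

### C. The classification

**Theorem 3 (Tuning-independent safety).** *Under Assumption 2, the following are equivalent.*

1. *Every setpoint near $x^\circ$ is tuning-safe.*
2. *Every setpoint near $x^\circ$ is tuning-safe for static tunings.*
3. *The deck is a cactus, and each circuit satisfies an additive identity (9) near $x^\circ$.*

*Proof.* The first statement implies the second. The second implies the third by Lemma 3 and Theorem 2, since constant tunings are static.

Assume the third. As the circuits are disjoint, (9) assigns one function $\varphi_i$ to each member of a circuit. Let $\varphi_i$ be the identity for the other representatives, and set
$$V(x)=\sum_i\big|\varphi_i(h_i(x))-\varphi_i(h_i(x^*))\big|,$$
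where the sum runs over representatives.

If $i$ or one of its duplicates is active, the quantity inside the $i$th absolute value moves monotonically toward zero. Each circuit has exactly one remaining term. By (9), that term can increase by at most the total decrease of the other terms of its circuit. Thus $V$ is nonincreasing for every tuning and signal. Since $V$ is locally comparable to $|x-x^*|$, the setpoint is tuning-safe. ∎

**Remark 2 (Incompatible references).** Suppose that the third statement holds and that there are no duplicates. The proof that $V$ is nonincreasing remains valid when the values $h_i(x^*)$ are replaced by arbitrary nearby constants. The state then stays within a fixed multiple of the initial error plus the reference mismatch, again for every tuning and signal.

## VI. Example with a 3R Robot

Consider the planar 3R manipulator of [1], at rest at its initial configuration $(q_1,q_2,q_3)=(0,\pi/4,0)$. All seven outputs of its deck have relative degree two. They include the joint angles and the coordinates of the first gripper,
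$$X=l_1\cos q_1+\ell\cos(q_1+q_2),\qquad Y=l_1\sin q_1+\ell\sin(q_1+q_2),$$
where $\ell=l_2/2$.

*Dwell time.* The inertia matrix does not affect the coefficients $\beta^\sigma_{ji}$, so we may compute them from
$$dX=-\tfrac{\ell}{\sqrt2}(dq_1+dq_2),\qquad dY=\big(l_1+\tfrac{\ell}{\sqrt2}\big)dq_1+\tfrac{\ell}{\sqrt2}\,dq_2 .$$
The melds $\{q_1,Y,q_3\}$ and $\{q_2,X,q_3\}$ give $\Lambda\ge1+2\sqrt2\,l_1/l_2$. For $l_1=l_2$, Theorem 1 yields $\tau_c>0.67/\alpha$. The destabilizing tuning has slow joint loops and fast Cartesian loops.

*Safety margin.* Now control only the first two joints, at the velocity level, and compare the decks
$$\Delta_1=\{q_1,\ q_1+q_2,\ Y\},\qquad \Delta_2=\{q_1,\ q_2,\ Y\}.$$
Each is a single circuit near $(0,\pi/4)$, so neither needs a dwell time for local stability. The formula for $Y$ is an additive identity for $\Delta_1$. All nearby setpoints of $\Delta_1$ are therefore tuning-safe.

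An additive identity for $\Delta_2$ would force $\partial_1\partial_2\ln(\partial_1Y/\partial_2Y)=0$. With $\lambda=l_1/\ell$, the value of this derivative at $(0,\pi/4)$ is
$$2-\frac{1+\lambda/\sqrt2}{(\lambda+1/\sqrt2)^2}>0 .$$
Hence $\Delta_2$ has setpoints arbitrarily close to $(0,\pi/4)$ that are not tuning-safe. Whether the second link angle is measured from the table or from the first link decides whether a common margin exists.

## VII. Discussion

Independent tuning meets two obstructions. Overlapping circuits act at first order and force a dwell time of a definite size. A non-additive circuit in a first-order cactus deck leaves each tuning locally stable, but rules out a common safety margin at some setpoints. Both obstructions are unchanged by smooth invertible recalibration of the individual outputs. Removing them requires changing the deck, restricting the melds or their schedule, or restricting the gains.

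The results are local, allow every meld to be used, and concern the worst tuning. A particular tuning may need much less time. Unlike [1], they do not cover time-varying references. The golden-ratio bound is sharp for time-varying gains, but we do not claim that the constant $\ln(4/3)/3$ is sharp for constant gains. Theorem 3 is proved only for relative degree one.

## VIII. Conclusions

For local regulation with compatible constant references and one free pole per output, the decks that need no dwell time for any tuning are exactly the cactus decks. With time-varying gains, the least positive dwell time of a deck is $\ln\gamma/(2\alpha)$. For relative degree one and locally constant ranks, safety margins independent of the tuning exist at all nearby setpoints exactly when the deck is a cactus with additive circuits.

**Future directions.** (1) The sharp gap for constant gains. (2) The possible values of $\rho$ between $\sqrt\gamma$ and $\sqrt2$. (3) Tuning-independent margins at higher relative degree.
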